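# A Short Convergence Proof for Stochastic DCA with Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give one short proof of the convergence theorems of Le Thi, Luu, Le and Pham Dinh (2022) for the stochastic difference-of-convex algorithms DCA-SVRG and DCA-SAGA. It covers sampling with and without replacement under the original parameter thresholds, and yields the almost sure statements, the rates and the complexity bounds. The main step is a triangle inequality for whole random trajectories, which bounds the accumulated gradient error by the accumulated steps. No Lyapunov function, martingale theorem or tuning of auxiliary parameters is needed. The same estimate lowers the gradient complexity of DCA-SAGA from $\mathcal O(N+N^{3/4}/\epsilon^2)$ to $\mathcal O(N+N^{2/3}/\epsilon^2)$.

**Keywords:** DC programming, DCA-SVRG, DCA-SAGA, variance reduction, almost sure convergence

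## 1. Introduction

Consider the difference-of-convex (DC) program

$$(P)\qquad \min_{x\in\mathbb R^n}\ F(x)=G(x)-H(x)+r_1(x)-r_2(x),\qquad H=\frac1N\sum_{i=1}^N h_i .$$

The functions $G,h_i$ are finite and convex, and $r_1,r_2$ are proper, convex and lower semicontinuous. Every $\nabla h_i$ is $L$-Lipschitz on $\operatorname{dom}r_1$. Empirical risk minimization with a smooth loss and a DC penalty is a typical instance.

The DC algorithm (DCA; see Pham Dinh and Le Thi, 1997) linearizes $H+r_2$ and minimizes the resulting convex function, at a cost of $N$ gradients per step. Le Thi et al. (2022) replaced $\nabla H$ by the SVRG estimator (Johnson and Zhang, 2013) or the SAGA estimator (Defazio et al., 2014). Their main results, Theorems 2 and 5, give almost sure criticality of limit points and complexity bounds for the two methods.

**Related works and motivation.** The original proofs treat the two methods separately. Following Reddi et al. (2016), each constructs a Lyapunov sequence, solves a recursion for its coefficients and tunes two auxiliary parameters. Each then applies the supermartingale convergence theorem. The SAGA proof has a further stage, which partitions the sample space according to the last update of each stored gradient and regroups the resulting integrals with summable weights.

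Other analyses are available for neighboring problems. Li and Li (2018) avoid the Lyapunov function for proximal SVRG. Driggs et al. (2020) treat several estimators, including SAGA, through a mean-square recursion, a Lyapunov function and supermartingale convergence. Phan et al. (2024) obtain the complexity $\mathcal O(N+N^{2/3}/\epsilon^2)$ for SAGA and SVRG with a smooth loss and a nonconvex regularizer, which corresponds to a quadratic $G$. For smooth objectives, Zhu et al. (2026) give a short analysis of SAGA using a concentration bound on the delays and a Lyapunov function with memory. For $(P)$ itself, Nguyen et al. (2025) reach $\mathcal O(N+N^{1/2}/\epsilon^2)$ with a different estimator, PAGE.

**Paper's contribution.** We prove both theorems of Le Thi et al. (2022) at once, from a descent inequality and one error estimate. The difficulty for SAGA is that the same minibatch determines both the next iterate and the stored gradients that are replaced. The triangle inequality separates these two effects, since it holds whatever their dependence. Almost sure convergence of the objective then reduces to convergence of a monotone sequence of real numbers. The argument also gives a smaller admissible minibatch for DCA-SAGA and the theorems for composite regularizers.

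**Comparison with related works.** The descent inequality, the one-step variance bound and the passage to critical points are standard and occur in the original paper. We reprove them here. Bounding summed errors by summed steps is also a known idea. The closest instance is Corollary 19 of Nguyen et al. (2025) for PAGE, although their proof of the criticality rate still uses a Lyapunov function. Closing a loop of inequalities between norms of trajectories is the small-gain method of Zames (1966), used in distributed optimization by Nedić et al. (2017).

Our contribution is to apply this method to the reference points of SAGA and SVRG. For SAGA, the two lines (7) and (8) below replace both the Lyapunov construction and the partition of the sample space. They are also sharp enough to recover the original thresholds.

## 2. Background

Write $g=G+r_1$. As in Le Thi et al. (2022), we assume that $F_*=\inf F$ is finite and that $\operatorname{dom}r_1\subset\operatorname{dom}\partial r_2$. A point $x$ is *critical* if $\partial g(x)\cap\partial(H+r_2)(x)\ne\emptyset$. It is *$\epsilon$-critical* if

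$$R(x):=\operatorname{dist}\big(\partial g(x),\partial(H+r_2)(x)\big)\le\epsilon .$$

Let $\rho_f\ge0$ denote the modulus of convexity of a convex function $f$, so that

$$f(x')\ge f(x)+\langle z,x'-x\rangle+\frac{\rho_f}{2}\|x'-x\|^2\qquad\text{for } z\in\partial f(x). \tag{1}$$

If $f$ is also proper and lower semicontinuous, the graph of $\partial f$ is closed, as one sees by passing to the limit in the subgradient inequality. We put

$$\rho=\rho_g+\rho_H+\rho_{r_2}>0,\qquad \mu=\frac{\rho}{4L}.$$

For a sequence $u=(u^t)_{t\ge0}$ of square-integrable random vectors or scalars, define

$$|u|_T=\Big(\sum_{t=0}^{T-1}\mathbb E\|u^t\|^2\Big)^{1/2}.$$

This is the $L^2$ norm of $(u^0,\dots,u^{T-1})$, so it satisfies the triangle inequality. It does not increase under a delay, that is, when $u$ is replaced by $(0,u^0,u^1,\dots)$.

## 3. Convergence of Stochastic DCA with Variance Reduction

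### 3.1 The Two Algorithms: DCA-SVRG and DCA-SAGA

With a single iteration counter, the methods differ only in their reference points $\alpha_i^t$.

> **Algorithm 1** DCA-SVRG and DCA-SAGA
>
> **Initialization:** Fix $x^0\in\operatorname{dom}r_1$, a minibatch size $b$ and, for SVRG, an epoch length $M$. Set $\alpha_i^0=x^0$ for all $i$.
>
> **For** $t=0,1,2,\dots$:
>
> 1. Draw a list $I_t$ of $b$ indices uniformly from $\{1,\dots,N\}$, with or without replacement, independently of the past.
> 2. Choose $y^t\in\partial r_2(x^t)$ and form
> $$v^t=\frac1b\sum_{i\in I_t}\big(\nabla h_i(x^t)-\nabla h_i(\alpha_i^t)\big)+\frac1N\sum_{i=1}^N\nabla h_i(\alpha_i^t).$$
> 3. Choose $x^{t+1}\in\arg\min_x\{g(x)-\langle v^t+y^t,x\rangle\}$.
> 4. For SVRG, set $\alpha_i^{t+1}=x^{M\lfloor (t+1)/M\rfloor}$. For SAGA, set $\alpha_i^{t+1}=x^t$ if $i\in I_t$, and $\alpha_i^{t+1}=\alpha_i^t$ otherwise.

As usual, the subproblems are assumed solvable and the choices measurable. A repeated index counts with multiplicity in the first sum defining $v^t$, while its stored gradient is replaced once. The SVRG iterates $x_j^{k+1}$ and $\tilde x^k$ of the original paper are our $x^{kM+j}$ and $x^{kM}$.

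We denote the step, the lag of the $i$th reference point and the gradient error by

$$s^t=x^{t+1}-x^t,\qquad w_i^t=x^t-\alpha_i^t,\qquad \xi^t=v^t-\nabla H(x^t),$$

and we set $\Delta=F(x^0)-F_*$.

### 3.2 The Convergence Theorem

**Theorem 1** (Le Thi et al., 2022, Theorems 2 and 5). *Consider any of the following cases:*

- **(A)** *DCA-SVRG with either sampling option, and $M/\sqrt b\le\mu/\sqrt{e-1}$;*
- **(B)** *DCA-SAGA without replacement, and $N\sqrt{N+1}/b^2\le\mu$;*
- **(C)** *DCA-SAGA with replacement, $b\le N$, and $N\sqrt{N+b}/b^2\le\mu$.*

*Then:*

1. *$\sum_{t}\mathbb E\|x^{t+1}-x^t\|^2<\infty$ and $\sum_t\sum_{i}\mathbb E\|x^t-\alpha_i^t\|^2<\infty$.*
2. *$F(x^t)$ has a finite limit almost surely.*
3. *If $\{y^t\}$ is almost surely bounded, then almost surely all limit points of $\{x^t\}$ are critical.*
4. *If $r_2$ has an $L_{r_2}$-Lipschitz gradient on $\operatorname{dom}r_1$, then*
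$$\min_{1\le t\le T}\mathbb E R(x^t)\le\frac1T\sum_{t=1}^T\mathbb E R(x^t)\le\frac{C}{\sqrt T},\qquad C=6\Big(L+L_{r_2}+\frac\rho2\Big)\sqrt{\frac\Delta\rho}.$$
5. *In the setting of item 4, $\epsilon$-criticality in expectation is reached after $\mathcal O(1/\epsilon^2)$ convex subproblems. Besides the initial full gradient, the number of gradient evaluations is*
   - *$\mathcal O(N^{2/3}/\epsilon^2)$ for DCA-SVRG with $b=\lfloor N^{2/3}\rfloor$ and $M=\lfloor\mu\sqrt{b/(e-1)}\rfloor$;*
   - *$\mathcal O(N^{3/4}/\epsilon^2)$ for DCA-SAGA with $b=\lceil 2^{1/4}\mu^{-1/2}N^{3/4}\rceil$.*

In item 5 the constants $L,L_{r_2},\rho,\Delta$ are fixed, $\epsilon\le1$, and $N$ is large enough that $M\ge1$ and $b\le N$.

The convention $b\le N$ in (C) is implicit in the original paper, whose proof uses $1-b/N$ as a probability. We state it because the assertion is false if $b$ is left unrestricted, as the Appendix shows.

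The proof rests on two lemmas. The first is deterministic.

**Lemma 2** *Along every trajectory,*

$$F(x^{t+1})+\frac\rho4\|s^t\|^2\le F(x^t)+\frac1\rho\|\xi^t\|^2. \tag{2}$$

**Proof** Apply (1) to $v^t+y^t\in\partial g(x^{t+1})$, to $\nabla H(x^t)\in\partial H(x^t)$ and to $y^t\in\partial r_2(x^t)$, each time comparing $x^t$ with $x^{t+1}$. The three inequalities add up to

$$F(x^{t+1})\le F(x^t)+\langle\xi^t,s^t\rangle-\frac\rho2\|s^t\|^2 .$$

Now use $\langle\xi^t,s^t\rangle\le\frac1\rho\|\xi^t\|^2+\frac\rho4\|s^t\|^2$. ■

Summing (2) gives

$$\frac\rho4\sum_{t<T}\|s^t\|^2\le\Delta+\frac1\rho\sum_{t<T}\|\xi^t\|^2. \tag{3}$$

Since $\|\xi^t\|\le2L\max_i\|w_i^t\|\le2L\sum_{k<t}\|s^k\|$, induction in (3) shows that each $s^t$, $w_i^t$ and $\xi^t$ is a bounded random variable. Thus all the norms below are finite.

For SAGA, let $q=\mathbb P(i\notin I_t)$. It equals $1-b/N$ without replacement and $(1-1/N)^b$ with replacement.

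**Lemma 3** *Put $\tau=M-1$ for DCA-SVRG and $\tau=1/(1-\sqrt q)$ for DCA-SAGA. For all $i$ and $T$,*

$$|w_i|_T\le\tau\,|s|_T, \tag{4}$$

$$|\xi|_T\le\frac{L\tau}{\sqrt b}\,|s|_T. \tag{5}$$

**Proof** For SVRG, the reference point is at most $M-1$ steps old. With $s^k=0$ for $k<0$, we therefore have

$$\|w_i^t\|\le\sum_{k=1}^{M-1}\|s^{t-k}\|, \tag{6}$$

and the triangle inequality for $|\cdot|_T$ gives (4).

For SAGA, the update rule reads

$$w_i^0=0,\qquad w_i^{t+1}=s^t+\mathbf 1_{\{i\notin I_t\}}\,w_i^t . \tag{7}$$

The vector $w_i^t$ is determined before $I_t$ is drawn, so the last term has second moment $q\,\mathbb E\|w_i^t\|^2$. The triangle inequality gives

$$|w_i|_T\le|s|_T+\sqrt q\,|w_i|_T, \tag{8}$$

which is (4).

For (5), condition on the past before $I_t$ is drawn, and write $\mathbb E_t$ for this conditional expectation. Put $a_i=\nabla h_i(x^t)-\nabla h_i(\alpha_i^t)$ and $c_i=a_i-\frac1N\sum_ja_j$. Then $\xi^t=\frac1b\sum_{i\in I_t}c_i$ and $\sum_ic_i=0$. With replacement, the cross terms of $\|\xi^t\|^2$ have mean zero. Without replacement their mean is nonpositive, because $\sum_{i\ne j}\langle c_i,c_j\rangle=-\sum_i\|c_i\|^2$. Hence

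$$\mathbb E_t\|\xi^t\|^2\le\frac1{bN}\sum_{i=1}^N\|c_i\|^2\le\frac1{bN}\sum_{i=1}^N\|a_i\|^2\le\frac{L^2}{bN}\sum_{i=1}^N\|w_i^t\|^2 .$$

Take expectations, sum over $t<T$ and apply (4). ■

**Proof of Theorem 1** Set $\theta=\tau/(2\mu\sqrt b)$, so that (5) becomes $|\xi|_T\le\frac{\theta\rho}{2}|s|_T$. We first check that $\theta^2\le8/9$.

In case (A), $\theta\le1/(2\sqrt{e-1})<1/2$. For SAGA, let $\beta=b/N\le1$. In case (B), $\tau=(1+\sqrt{1-\beta})/\beta$, and so

$$\theta\le\frac{\beta^{3/2}\tau}{2}=\frac{\sqrt\beta+\sqrt{\beta(1-\beta)}}2\le\frac34 .$$

For either sampling option,

$$\sqrt q\le e^{-\beta/2}\le1-\frac\beta2+\frac{\beta^2}8\le1-\frac{3\beta}8,\qquad\text{hence}\qquad\tau\le\frac8{3\beta}. \tag{9}$$

In case (C), it follows that

$$\theta\le\frac{\beta^{3/2}\tau}{2\sqrt{1+\beta}}\le\frac43\sqrt{\frac\beta{1+\beta}}\le\sqrt{\frac89}.$$

**1.** Taking expectations in (3) gives $\frac\rho4|s|_T^2\le\Delta+\frac{\theta^2\rho}4|s|_T^2$. Therefore, for every $T$,

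$$|s|_T^2\le\frac{4\Delta}{\rho(1-\theta^2)}\le\frac{36\Delta}{\rho}. \tag{10}$$

Together with (4), this proves item 1. By (5), the series $\sum_t(\|s^t\|^2+\|\xi^t\|^2)$ has finite expectation, so it converges almost surely. For the next two items, fix a trajectory on which it converges.

**2.** By (2), the sequence $F(x^t)+\frac1\rho\sum_{k\ge t}\|\xi^k\|^2$ is nonincreasing. It is bounded below by $F_*$, so it converges. The tail sum tends to zero, and hence $F(x^t)$ converges.

**3.** With $u^t=\nabla H(x^t)+y^t$, we have

$$u^t\in\partial(H+r_2)(x^t),\qquad u^t+\xi^t\in\partial g(x^t+s^t). \tag{11}$$

Suppose that $\{y^t\}$ is bounded and $x^t\to x^*$ along a subsequence. Then $u^t$ is bounded along that subsequence, so it tends to some $u^*$ along a further one. Since $s^t\to0$ and $\xi^t\to0$, closedness of the two graphs gives $u^*\in\partial(H+r_2)(x^*)\cap\partial g(x^*)$.

**4.** By (11),

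$$R(x^{t+1})\le\|u^{t+1}-u^t-\xi^t\|\le(L+L_{r_2})\|s^t\|+\|\xi^t\| .$$

The Cauchy–Schwarz inequality, the bound $|\xi|_T\le\frac\rho2|s|_T$ and (10) now yield

$$\frac1T\sum_{t=1}^T\mathbb ER(x^t)\le\frac{(L+L_{r_2})|s|_T+|\xi|_T}{\sqrt T}\le\frac C{\sqrt T}.$$

**5.** Take $T=\lfloor C^2/\epsilon^2\rfloor+1$ and return one of $x^1,\dots,x^T$ uniformly at random. By item 4, the expected value of $R$ at the output is at most $\epsilon$.

After the initial full gradient, DCA-SVRG evaluates at most $(N/M+2b)T$ gradients. The stated parameters satisfy (A) and give $N/M+2b=\mathcal O(N^{2/3})$. DCA-SAGA evaluates at most $bT$ further gradients. The stated $b$ satisfies (B) and (C), because $\mu b^2\ge N\sqrt{2N}\ge N\sqrt{N+b}$. ■

The proof of items 1–4 uses (A)–(C) only to obtain $\theta^2\le8/9$. This gives a smaller minibatch for DCA-SAGA.

**Corollary 4** *For DCA-SAGA with either sampling option, items 1–4 hold whenever $(6LN/\rho)^{2/3}\le b\le N$. In the setting of item 5, the smallest such $b$ gives gradient complexity $\mathcal O(N+N^{2/3}/\epsilon^2)$.*

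**Proof** By (9), $\theta\le16LN/(3\rho b^{3/2})\le8/9$. The total cost is at most $N+bT$. ■

**Remark 5**

*i.* For any $b$, the condition $\theta<1$ suffices for items 1–4, with the factor $6$ in $C$ replaced by $2/\sqrt{1-\theta^2}$.

*ii.* Taking $T=KM$ in item 4 gives the original $\mathcal O(1/\sqrt K)$ rate over $K$ epochs of DCA-SVRG. The original gradient count for that method omits the additive $N$ for the first full gradient. This term is absorbed when $\epsilon\le N^{-1/6}$.

*iii.* For SAGA with replacement, the original proof lets a stored gradient survive a step with probability $1-b/N$. Because indices can repeat, the correct value is $(1-1/N)^b$, which is larger for $2\le b\le N$. The proof above uses the correct value and confirms the published threshold.

## 4. Convergence Analysis for a Composite $r_2$

Now let $r_2(x)=r_3(p(x))$, where $p=(p_1,\dots,p_m)$ has finite convex components and $r_3(z)=\sum_{j=1}^m l_j(z_j)$, with each $l_j:\mathbb R\to\mathbb R$ convex and nonincreasing. The function $r_2$ need not be convex. We keep the assumptions on $g$, $h_i$ and $F_*$.

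Let $\chi_\Omega$ be the indicator function of the closed convex set $\Omega=\{(x,z):p(x)\le z\}$. Le Thi et al. (2022) apply their methods to $\hat g-\hat h$, where

$$\hat g(x,z)=g(x)+\chi_\Omega(x,z),\qquad \hat h(x,z)=H(x)+r_3(z).$$

Subgradients of $r_3$ have nonpositive entries, so $z=p(x)$ is optimal in each subproblem for fixed $x$. With this choice, which is also theirs, Algorithm 1 changes only in that

$$y^t\in\partial r_3(p(x^t)),\qquad x^{t+1}\in\arg\min_x\big\{g(x)-\langle y^t,p(x)\rangle-\langle v^t,x\rangle\big\}.$$

**Theorem 6** (Le Thi et al., 2022, Theorems 9 and 10). *Take $\rho=\rho_g+\rho_H$, with moduli computed in $x$ alone, and assume (A), (B) or (C). Then items 1 and 2 of Theorem 1 hold. If $\{y^t\}$ is almost surely bounded, then almost surely $(x^*,p(x^*))$ is critical for $\hat g-\hat h$ for every limit point $x^*$ of $\{x^t\}$.*

**Proof** The function $g-\langle y^t,p(\cdot)\rangle$ has modulus at least $\rho_g$, and $v^t$ is a subgradient of it at $x^{t+1}$. Apply (1) to this function and to $H$, and add

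$$r_2(x^{t+1})\ge r_2(x^t)+\langle y^t,p(x^{t+1})-p(x^t)\rangle .$$

The terms in $y^t$ cancel, and (2) follows as before. Lemma 3 and the proofs of items 1 and 2 are unchanged. In place of (11) we have

$$(\nabla H(x^t),y^t)\in\partial\hat h\big(x^t,p(x^t)\big),\qquad(\nabla H(x^t)+\xi^t,y^t)\in\partial\hat g\big(x^{t+1},p(x^{t+1})\big).$$

Since $p$ is continuous, the limit argument of item 3 applies. ■

## 5. Conclusion

The convergence theory of DCA-SVRG and DCA-SAGA follows from two comparisons. Convexity bounds the accumulated steps by the initial gap and the gradient errors. The update of the reference points bounds those errors by the steps. When $\theta<1$, the two bounds make both sequences square summable, and the almost sure statements and rates follow directly. The estimator and the sampling option enter only through the number $\tau$.

## Appendix

We show that case (C) fails if the upper bound on $b$ is deleted. This example is not used in the proofs above.

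Take $n=1$, $N=2$, $r_1=r_2=0$, $h_1=2H$, $h_2=0$ and $x^0=1$. Let $b$ be large and $\delta=b^{-2/3}$. Define continuous functions $G$ and $H$, up to constants, by

$$G'(x)=\begin{cases}1+\delta(x-2),&x<2,\\ 2^k+\delta(x-2^k),&2^k<x<2^{k+1},\ k\ge1,\end{cases}$$

$$H'(x)=\begin{cases}1,&x\le1,\\ \max\{2^k,\ 2^{k+1}-(2^{k+1}-x)/\delta\},&2^k\le x\le2^{k+1},\ k\ge0.\end{cases}$$

Both functions are convex, with $\rho=\delta$ and $L=2/\delta$. Thus $\mu=b^{-4/3}/8$, and $N\sqrt{N+b}/b^2\le\mu$ for large $b$.

On each interval $(2^k,2^{k+1})$ with $k\ge1$, the derivative $F'$ is first positive and then negative, and its integral is $\delta4^k/2-\delta4^k/2=0$. Hence $F\ge F(2)$ on $[2,\infty)$. Since $F$ decreases on $(-\infty,2-\delta]$, it attains a finite minimum.

We have $v^0=1\in\partial G(2)=[1,2]$, so $x^1=2$ and $\alpha_1^1=1$. Suppose that $x^t=2^t$ and $\alpha_1^t=2^{t-1}$ for some $t\ge1$, and let index $1$ occur $m_t$ times in $I_t$. Then $v^t=2^t(\frac12+m_t/b)$. If $m_t/b\ge\frac12+\delta$, it follows that

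$$v^t\in\big[(1+\delta)2^t,\ 2^{t+1}\big]=\partial G(2^{t+1}),$$

so $x^{t+1}=2^{t+1}$ and $\alpha_1^{t+1}=2^t$.

The events $\{m_t/b\ge\frac12+\delta\}$ are independent. Since $\delta\sqrt b\to0$, the central limit theorem shows that their common probability tends to $1/2$ as $b\to\infty$. Fix $b$ large enough that it is at least $1/4$. Then $s^t=2^t$ with probability at least $4^{-t}$. Consequently $\mathbb E\|s^t\|^2\ge1$ for every $t$, and item 1 fails.
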